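\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{On exchangeability and reverse-martingale empirical distributions: a short proof by symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite or infinite random sequence is exchangeable exactly when its empirical distributions form a reverse, measure-valued martingale. For standard Borel spaces this was stated by Kallenberg and proved by Bladt and Shaiderman. We give a short proof, which compares the law of the sequence with its symmetrization. It needs no counting, discretization or disintegration, and it applies to every measurable state space.
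\end{abstract}

\section{Introduction}

Exchangeability expresses that the order in which observations arrive carries no information. The notion goes back to de Finetti \cite{deFinetti}, and accounts of its theory can be found in \cite{Aldous} and \cite{Kallenberg}. What remains of a sample when its order is forgotten is its empirical distribution, so one expects that exchangeability can be recognized from the way these distributions evolve.

Throughout, $(S,\mathcal{S})$ is a measurable space, $I$ is either $\{1,\dots,m\}$ or $\{1,2,\dots\}$, and $\xi=(\xi_k)_{k\in I}$ is a sequence of $S$-valued random elements on $(\Omega,\F,P)$. Indices are understood to lie in $I$. Write $\mathbb{S}_n$ for the group of permutations of $\{1,\dots,n\}$. We call $\xi$ \emph{exchangeable} when
\[
(\xi_{\pi(1)},\dots,\xi_{\pi(n)})\stackrel{d}{=}(\xi_1,\dots,\xi_n)
\qquad\text{for all } n\in I,\ \pi\in\mathbb{S}_n .
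\]
The \emph{empirical distributions} of $\xi$ are $\eta_k=k^{-1}\sum_{i\le k}\delta_{\xi_i}$. For bounded measurable $f:S\to\mathbb{R}$ we put $\eta_kf=k^{-1}\sum_{i\le k}f(\xi_i)$. Finally, $\T_k=\sigma(\eta_k,\eta_{k+1},\dots)$ is the $\sigma$-field generated by the variables $\eta_jf$, for all such $f$ and all $j\ge k$.

\begin{definition}[Reverse, measure-valued martingale]
We say that $\eta=(\eta_k)_{k\in I}$ is a \emph{reverse, measure-valued martingale} when
\begin{equation}\label{eq:mart}
E(\eta_{k-1}f\mid\T_k)=\eta_kf\quad\text{a.s.}
\end{equation}
for all $k\ge2$ and all bounded measurable $f:S\to\mathbb{R}$.
\end{definition}

\begin{theorem}\label{thm:main}
A finite or infinite random sequence $\xi$ in a measurable space $(S,\mathcal{S})$ is exchangeable if and only if $\eta$ is a reverse, measure-valued martingale.
\end{theorem}

Necessity is classical. For standard Borel $S$ the equivalence appears as Theorem 2.4 of Kallenberg \cite{Kallenberg}. Bladt \cite{Bladt} found a gap in the argument for sufficiency, and proved that direction for infinite stationary sequences. Bladt and Shaiderman \cite{BS} then established the full statement, and theirs is the only complete proof known to us. They reduce to finite sequences and settle countable alphabets by an induction that counts words with prescribed letter frequencies. They then reach standard Borel spaces through the Borel isomorphism theorem, dyadic discretization and regularity of measures.

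Our aim is to replace these stages with one short argument. We average $P$ over $\mathbb{S}_n$ to obtain a symmetric law $Q$. The two laws agree on $\T_n$, and the martingale property carries their agreement from $\T_k$ to $\T_{k-1}$, until it covers all events. Apart from the definition of conditional expectation, the only tool is the \emph{uniqueness theorem for measures}: two probability measures that agree on a class of sets closed under finite intersections also agree on the $\sigma$-field it generates \cite[Theorem 3.3]{Billingsley}.

Section \ref{sec:proof} contains the entire proof. Section \ref{sec:context} relates it to earlier work and records which ingredients are borrowed. Appendix \ref{app:urn} deduces the statement on urn sequences on which Kallenberg's argument relied.

\section{Proof of the Characterization}\label{sec:proof}

Both properties in Theorem \ref{thm:main} depend only on the law of $\xi$. We may therefore take $\Omega=S^I$, with $\F$ the product $\sigma$-field and $\xi$ the sequence of coordinates. Each $\pi\in\mathbb{S}_k$ acts on $\Omega$ by permuting the first $k$ coordinates, and exchangeability means that $P$ is $\mathbb{S}_k$-invariant for every $k$. This action leaves $\eta_jf$ unchanged when $j\ge k$, so \emph{every event in $\T_k$ is $\mathbb{S}_k$-invariant}.

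For $k\ge2$ and bounded measurable $f$ we have
\[
f(\xi_k)=k\,\eta_kf-(k-1)\,\eta_{k-1}f,
\]
while $f(\xi_1)=\eta_1f$. These identities show, first, that
\begin{equation}\label{eq:fields}
\T_{k-1}=\sigma(\xi_k)\vee\T_k\qquad\text{and}\qquad\T_1=\F.
\end{equation}
Second, they show that \eqref{eq:mart} is equivalent to $E(f(\xi_k)\mid\T_k)=\eta_kf$, that is, to
\begin{equation}\label{eq:draw}
\int_A f(\xi_k)\,dP=\int_A\eta_kf\,dP\qquad\text{for all }A\in\T_k .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Necessity.} Suppose that $P$ is $\mathbb{S}_k$-invariant, and let $A\in\T_k$. Since $A$ is also invariant, $\int_Af(\xi_i)\,dP$ has the same value for all $i\le k$. Averaging over $i$ gives \eqref{eq:draw}.

\emph{Sufficiency.} Suppose that $P$ satisfies \eqref{eq:draw} for all $k\ge2$ and all $f$. Fix $n\in I$ and let
\[
Q=\frac1{n!}\sum_{\pi\in\mathbb{S}_n}P\circ\pi^{-1}.
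\]
This law is $\mathbb{S}_k$-invariant for every $k\le n$, so by the preceding paragraph it too satisfies \eqref{eq:draw} for $2\le k\le n$. Moreover $P=Q$ on $\T_n$, because the events of $\T_n$ are $\mathbb{S}_n$-invariant.

Assume that $P=Q$ on $\T_k$, where $2\le k\le n$. For $A\in\T_k$ and $B\in\mathcal{S}$ the variable $\mathbf{1}_A\,\eta_k(B)$ is $\T_k$-measurable, so \eqref{eq:draw} with $f=\mathbf{1}_B$ gives
\begin{equation}\label{eq:step}
P\bigl(A\cap\{\xi_k\in B\}\bigr)=\int_A\eta_k(B)\,dP=\int_A\eta_k(B)\,dQ=Q\bigl(A\cap\{\xi_k\in B\}\bigr).
\end{equation}
The events $A\cap\{\xi_k\in B\}$ form a class closed under finite intersections, and by \eqref{eq:fields} they generate $\T_{k-1}$. Hence $P=Q$ on $\T_{k-1}$.

By downward induction, $P=Q$ on $\T_1=\F$. Thus $P$ is $\mathbb{S}_n$-invariant, and $n$ was arbitrary.
\end{proof}

\section{Exchangeability, Backward Sampling and Symmetrization}\label{sec:context}

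The preliminary facts \eqref{eq:fields} and \eqref{eq:draw} are not new. They are used in \cite{Bladt} and \cite{BS}, and \eqref{eq:draw} is already the starting point in \cite{Kallenberg}. The proof of necessity is the usual one, and averaging a measure over a finite group is a standard device.

Relation \eqref{eq:draw} says that, given $\T_k$, the term $\xi_k$ is a uniform draw from an urn holding $\xi_1,\dots,\xi_k$. Read backwards, the sequence is thus sampled without replacement. Shafer and Vovk \cite[Section 3.2]{SV} propose a condition of this kind as a definition of exchangeability. They note that it is elementarily equivalent to the usual definition when every possible sequence has positive probability, and they leave aside the complications caused by conditioning on null events. The same picture underlies the separate proof for binary sequences in \cite[Section 2]{BS}, where the transition probabilities of a reverse Markov chain are multiplied out. More generally, the principle that backward transitions and a terminal distribution determine a law is familiar from the theory of sufficient statistics \cite{Dynkin,Lauritzen}. Our induction is an instance of that principle.

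The simplification comes from applying it to the pair $P$, $Q$. The arguments of \cite{Kallenberg} and \cite{BS} set out to compute the joint conditional law of the sample and then observe that the result is symmetric. The first attempts this with factorial measures. The second uses multinomial coefficients, which require a countable alphabet and so lead to an approximation step. Here $Q$ is symmetric by construction, and the joint law never has to be computed. Since \eqref{eq:step} involves only ordinary integrals, null events and repeated values need no attention, and no assumption on $(S,\mathcal{S})$ enters. The terms after the $n$th are carried along inside $\T_n$, so finite and infinite sequences are treated together.

\appendix
\section{Conditional Urn Sequences}\label{app:urn}

As explained in \cite[Appendix A]{BS}, the gap in \cite{Kallenberg} lies in the proof that finite conditional urn sequences are exchangeable, which is part of Proposition 2.2 there. Running Kallenberg's time reversal in the opposite direction recovers this assertion from Theorem \ref{thm:main}.

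\begin{corollary}
Let $\zeta_1,\dots,\zeta_n$ be random elements of a measurable space $(S,\mathcal{S})$, adapted to a filtration $(\F_k)_{0\le k\le n}$. Put $\beta_k=\sum_{i\le k}\delta_{\zeta_i}$ and $\G_k=\F_k\vee\sigma(\beta_n)$, and suppose that
\begin{equation}\label{eq:urn}
P(\zeta_{k+1}\in B\mid\G_k)=\frac{\beta_n(B)-\beta_k(B)}{n-k}\quad\text{a.s.},\qquad 0\le k<n,\ B\in\mathcal{S}.
\end{equation}
Then $(\zeta_{r+1},\dots,\zeta_n)$ is exchangeable under $P(\,\cdot\mid C)$ whenever $0\le r<n$, $C\in\G_r$ and $P(C)>0$. In particular, $(\zeta_1,\dots,\zeta_n)$ is exchangeable.
\end{corollary}

\begin{proof}
Set $\xi_j=\zeta_{n+1-j}$ for $1\le j\le n-r$. For this sequence $j\eta_j=\beta_n-\beta_{n-j}$, and so $\T_j\subset\G_{n-j}$. Also $C\in\G_r\subset\G_{n-j}$. For $A\in\T_j$ we may therefore integrate \eqref{eq:urn}, with $k=n-j$, over $A\cap C$, and we obtain
\[
P\bigl(A\cap C\cap\{\xi_j\in B\}\bigr)=\int_{A\cap C}\eta_j(B)\,dP .
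\]
Thus $P(\,\cdot\mid C)$ satisfies \eqref{eq:draw} for indicators, and by uniform approximation for all bounded measurable $f$. Theorem \ref{thm:main} now applies.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Aldous}
D.~J. Aldous. Exchangeability and related topics. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIII--1983}, Lecture Notes in Math. 1117, 1--198. Springer, 1985.

\bibitem{Billingsley}
P. Billingsley. \emph{Probability and Measure}, 3rd ed. Wiley, 1995.

\bibitem{Bladt}
M. Bladt. Characterisation of exchangeable sequences through empirical distributions. Preprint, 2019, arXiv:1903.07861 (an early version of \cite{BS}).

\bibitem{BS}
M. Bladt and D. Shaiderman. On the characterization of exchangeable sequences through reverse-martingale empirical distributions. \emph{Electron. Commun. Probab.} \textbf{28} (2023), 1--11. doi:10.1214/23-ECP553.

\bibitem{deFinetti}
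B. de Finetti. La pr\'evision: ses lois logiques, ses sources subjectives. \emph{Ann. Inst. H. Poincar\'e} \textbf{7} (1937), 1--68.

\bibitem{Dynkin}
E.~B. Dynkin. Sufficient statistics and extreme points. \emph{Ann. Probab.} \textbf{6} (1978), 705--730.

\bibitem{Kallenberg}
O. Kallenberg. \emph{Probabilistic Symmetries and Invariance Principles}. Springer, 2005.

\bibitem{Lauritzen}
S.~L. Lauritzen. \emph{Extremal Families and Systems of Sufficient Statistics}. Lecture Notes in Statistics 49. Springer, 1988.

\bibitem{SV}
G. Shafer and V. Vovk. A tutorial on conformal prediction. \emph{J. Mach. Learn. Res.} \textbf{9} (2008), 371--421. arXiv:0706.3188.

\end{thebibliography}

\end{document}
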